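# Bisectability of Random Attention and the Probability of Maximal Softmax Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

At an attention row $p$ and temperature $\tau$, the softmax Jacobian has $\ell_\infty\to\ell_1$ norm $\theta(p)/\tau$, and $\theta(p)=1$ exactly when $p$ splits into two parts of equal mass (Emadi, 2026). We ask how close a random row comes to this maximum. For $L$ independent Gaussian logits with standard deviation $\beta\sqrt{2\log L}$, we find the limit law of the deficit $1-\theta(p)$ for every $\beta>0$. The deficit is either $O(4^{-L})$ or of order one. The first outcome, which we call saturation, has a limiting probability $q(\beta)$ that equals one for $\beta\le1$ and lies in $(0,1)$ for $\beta>1$. Our main result is
$$
q(\beta)=\Big(\frac{\log2}{\sqrt2}\Big)^{\beta}\exp\Big(-\zeta\Big(\frac{\beta\log^22}{2}\Big)^{1/3}+O(\log\beta)\Big)\qquad(\beta\to\infty),
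$$
where $-\zeta$ is the largest zero of the Airy function. For $\beta>1$, $q(\beta)$ is also the probability that the jumps of a $1/\beta$-stable subordinator on $[0,1]$ can be divided into two sets of equal sum. Finally, although a typical row becomes one-hot as $\beta\to\infty$, a saturated row converges to the union of two independent Poisson–Dirichlet$(0,\frac12)$ partitions, each of mass $\frac12$.

## 1 Introduction

The response of attention to a bounded change of its logits is governed by a partition problem. Emadi (2026) proved that the Jacobian of $u\mapsto\operatorname{softmax}(u/\tau)$ has $\ell_\infty\to\ell_1$ norm $\theta(p)/\tau$, where
$$
\theta(p)=4\max_{S\subseteq[L]}p(S)(1-p(S)).
$$
In that paper's experiments, most sampled rows keep $\theta$ near one as attention sharpens, while a minority fall far below it. Because $\theta$ is hard to evaluate, the experiments use a greedy lower bound. This leaves three questions, even for random logits. How small is the true deficit $1-\theta(p)$? How often is a row maximally sensitive at low temperature? And what do such rows look like?

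Three bodies of work bear on these questions. *Random number partitioning* gives the optimal imbalance of i.i.d. weights from a fixed density with finite variance (Karmarkar et al., 1986; Borgs et al., 2001, 2009). It covers a fixed logit variance, at which attention stays diffuse. *Random energy models* describe the largest weights when attention concentrates (Derrida, 1981; Bovier et al., 2002; Giorlandino and Goldt, 2025), but do not treat their subset sums. *The theory of divisors and permutations* treats subset sums of weights with constant intensity on a logarithmic scale (Ford, 2008; Eberhard et al., 2016; Brito et al., 2018). For attention weights, that intensity grows as the weights decrease.

**Our approach: the density of a signed sum.** We give the weights independent random signs and study the density of their sum at zero. A small Gaussian perturbation shows that this one number determines the law of the best partition at scale $2^{-L}$. For concentrated rows it can vanish. We estimate the probability that it does not by a random walk built from ratios of consecutive weights.

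**Contributions.**

**(1) The law of the deficit.** We obtain the limit law at every $\beta>0$ (Theorem 3.1). For $\beta>1/2$, the exponential law of classical number partitioning is replaced by a mixture. For $\beta>1$, rows separate into saturated rows and rows with a deficit of order one (Corollary 3.3).

**(2) The probability of saturation.** We determine $q(\beta)$ up to a polynomial factor (Theorem 4.2).

**(3) The shape of saturated rows.** We identify their limiting law as $\beta\to\infty$ (Theorem 4.3). Their expected squared $\ell_2$ norm tends to $1/3$, compared with $1$ for unconditioned rows.

## 2 Probabilistic Framework

This section defines the random row and the infinite sequence that describes its largest entries.

**Notation.** For a finite or summable sequence $v$, let
$$
\delta(v)=\min_{x_i\in\{\pm1\}}\Big|\sum_i x_iv_i\Big|.
$$
The minimum is attained, and $\delta$ is $1$-Lipschitz on $\ell_1$. For a probability vector, $\theta(p)=1-\delta(p)^2$. We write $v^\downarrow$ for the decreasing rearrangement padded with zeros, $|A|$ for Lebesgue measure, $\phi$ for the standard normal density, and $\Rightarrow$ for convergence in law. Logarithms are natural, and positive constants $c,C$ may change between lines.

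**Definition 2.1 (Gaussian rows and saturation).** Fix $\beta>0$ and let $\sigma=\sigma_L$ satisfy $\sigma/\sqrt{2\log L}\to\beta$. A *Gaussian row* is $p=\operatorname{softmax}(\sigma\xi)$ with $\xi\sim N(0,I_L)$. A *tolerance* is a sequence with $\varepsilon_L\to0$ and $4^L\varepsilon_L\to\infty$. The row is *saturated* if $1-\theta(p)\le\varepsilon_L$.

Our limits do not depend on the tolerance. The choices $\varepsilon_L=1/\log L$ and $\varepsilon_L=L4^{-L}$ give the same answers.

### 2.1 Choosing the Logit Scale

Fix a query $\mathbf q\in\mathbb R^{d_h}$ and draw the keys independently from $N(0,\Sigma)$. The tempered logits are then i.i.d. Gaussian with variance $\sigma^2=\mathbf q^\top\Sigma\mathbf q/(\tau^2d_h)$. Thus $\beta$ is an inverse temperature. The scale $\sqrt{2\log L}$ is the one at which individual tokens begin to receive a positive fraction of the mass.

### 2.2 The Limiting Weights

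**Definition 2.2 (Limiting weights).** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put $w_k=\Gamma_k^{-\beta}$. For $\beta>1$, put $P_\beta=w/\|w\|_1$.

The law of $P_\beta$ is the Poisson–Dirichlet law $\mathrm{PD}(1/\beta,0)$ of the normalized jumps of a stable subordinator. We use the following standard fact (Pitman and Yor, 1997):
$$
d_j:=\log(w_j/w_{j+1}),\ j\ge1,\quad\text{are independent exponentials with rates }j/\beta. \tag{1}
$$
The next two lemmas are proved in Appendix A. The first restates known behavior of the random energy model in the normalization we need.

**Lemma 2.3 (Convergence of the weights).** Let $W_i=e^{\sigma\xi_i}$, define $b$ by $L\,\mathbb E\min(1,W_1^2/b^2)=1$, and put $a=W/b$.

1. If $\beta\le1/2$, then $\|a\|_\infty\to0$ and $\|a\|_2\to1$ in probability.
2. If $\beta>1/2$, then $a^\downarrow\Rightarrow cw$ in $\ell_2$ for a constant $c=c(\beta)>0$.
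3. If $\beta>1$, then $p^\downarrow\Rightarrow P_\beta$ in $\ell_1$.

**Lemma 2.4 (The density at zero detects bisection).** Let $\beta>1/2$, and let $x_k$ be independent uniform signs. For almost every $w$, the sum $\sum_kx_kw_k$ has a continuous density $f_w$. If $\beta\le1$, then $f_w(0)>0$ almost surely. If $\beta>1$, then almost surely $f_w(0)>0$ if and only if $\theta(P_\beta)=1$.

## 3 The Law of the Sensitivity Deficit

Define
$$
\rho_\beta=\begin{cases}(2\pi)^{-1/2},&\beta\le1/2,\\ \|w\|_2\,f_w(0),&\beta>1/2,\end{cases}
\qquad\qquad q(\beta)=\mathbb P(\rho_\beta>0).
$$

**Theorem 3.1 (Limit law of the deficit).** For every $\beta>0$ and $t>0$,
$$
\lim_{L\to\infty}\mathbb P\Big(1-\theta(p)>t^2\,4^{-L}\|p\|_2^2\Big)=\mathbb E\,e^{-t\rho_\beta}.
$$

The proof in Appendix B counts nearly balanced partitions after a perturbation that is negligible in total variation.

**Remark 3.2 (The rate is random).** For $\beta>1/2$, $\rho_\beta$ is not equal to any positive constant. Indeed, $f_w(0)$ is the density of $\sum_{k\ge2}x_kw_k$ evaluated at $w_1$. A constant positive value of $\rho_\beta$ would force that density to decay like $1/y$, which is not integrable.

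**Corollary 3.3 (Saturation regimes).** For every tolerance, $\mathbb P(p\text{ is saturated})\to q(\beta)$. Moreover:

1. If $\beta\le1$, then $q(\beta)=1$.
2. If $\beta>1$, then $q(\beta)=\mathbb P(\theta(P_\beta)=1)\in(0,1)$. Also $q(\beta)\to1$ as $\beta\downarrow1$.
3. If $\beta>1$, then $\big(p^\downarrow,\mathbf 1\{p\text{ is saturated}\}\big)\Rightarrow\big(P_\beta,\mathbf 1\{\theta(P_\beta)=1\}\big)$ in $\ell_1\times\{0,1\}$.

**Implications for certificates.** The bound $1-\theta(p)\le p_{\max}^2$ of Emadi (2026) cannot certify a deficit below $L^{-2}$. The greedy certificate in that paper optimizes over prefixes of $p^\downarrow$. Almost surely no prefix of $P_\beta$ has mass $1/2$ (Appendix A). For $\beta>1$, the certificate's deficit therefore remains of order one, even on rows whose true deficit is exponentially small.

## 4 Saturation at Low Temperature

We now let $\beta\to\infty$ in the limiting row $P_\beta$. By Corollary 3.3, the results describe Gaussian rows when $L\to\infty$ first. Proofs appear in Appendix C.

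### 4.1 The Probability of Saturation

The first $k$ weights provide $2^k$ signed sums. The remaining weights can move each sum by about $w_k$, up to polynomial factors. The following lemma shows that the smallest product $2^kw_k$ determines the probability of an exact split.

**Lemma 4.1 (Reduction to a minimum).** Let $K=\lceil3\beta\rceil$ and $H=\min_{2\le k\le K}2^kw_k/w_2$. There are absolute constants such that, for $\beta\ge2$,
$$
c\beta^{-4}\,\mathbb EH\le q(\beta)\le C\,\mathbb EH.
$$

**Theorem 4.2 (Probability of maximal sensitivity).** Let $-\zeta=-2.3381\ldots$ be the largest zero of $\operatorname{Ai}$. As $\beta\to\infty$,
$$
\log q(\beta)=-\beta\log\frac{\sqrt2}{\log2}-\zeta\Big(\frac{\beta\log^22}{2}\Big)^{1/3}+O(\log\beta).
$$

The coefficients of $-\beta$ and $-\beta^{1/3}$ are approximately $0.713$ and $1.453$. By (1), $\log(2^kw_k/w_2)$ has independent increments. The linear term comes from a change of measure that makes this walk driftless for about $\beta$ steps. The Airy term is the cost of keeping it near its minimum during those steps.

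### 4.2 The Shape of Saturated Rows

Recall that $\mathrm{PD}(0,\vartheta)$ is the law of the ranked, normalized points of a Poisson process with intensity $\vartheta e^{-v}\,dv/v$ on $(0,\infty)$.

**Theorem 4.3 (Limiting shape).** Let $\Pi,\Pi'$ be independent with law $\mathrm{PD}(0,\frac12)$. As $\beta\to\infty$, the law of $P_\beta$ conditioned on $\theta(P_\beta)=1$ converges weakly on $\ell_1$ to the law of $(\frac12\Pi,\frac12\Pi')^\downarrow$.

Since $\mathbb E\|\Pi\|_2^2=2/3$, it follows that
$$
\mathbb E\big[\|P_\beta\|_2^2\,\big|\,\theta(P_\beta)=1\big]\to\tfrac13,
\qquad\text{whereas}\qquad
\mathbb E\|P_\beta\|_2^2=1-1/\beta\to1.
$$

### 4.3 Discussion

A token with more than half the mass prevents bisection, but this obstruction does not account for Theorem 4.2. If $d_1+d_2\le\log2$, then $w_2+w_3\ge w_1$, so there is no such token. By (1), this event has probability of order $\beta^{-2}$. Saturation is therefore exponentially rare even among rows with no dominant token. Its exponential rate depends on the first $\beta/\log2$ weights, although Theorem 4.3 shows that a bounded number of them carry most of the mass.

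## 5 Conclusion

The softmax sensitivity of a Gaussian row is either exponentially close to its maximum or separated from it by an amount of order one. The second outcome appears exactly when $\beta>1$. The first persists at every temperature, and we determined its probability and the shape of the rows that realize it in the low-temperature limit.

**Limitations.** The logits are independent and Gaussian, and we make no claim about trained models. Section 4 takes $L\to\infty$ before $\beta\to\infty$. We do not identify the polynomial factor in $q(\beta)$, and the proofs give no efficient algorithm for finding the best partition.

## Appendix A. Proofs for Section 2: Probabilistic Framework

### A.1 Proof of Lemma 2.3: Convergence of the Weights

Choose $b_*$ with $L\,\mathbb P(W_1>b_*)=1$, and put $G(y)=L\,\mathbb P(W_1>yb_*)$. Mills' ratio gives $G(y)\to y^{-1/\beta}$. The function $\log G(e^u)$ is concave, so its tangent at zero gives $G(y)\le y^{-\alpha_L}$ for all $y>0$, where $\alpha_L\to1/\beta$. The number $r=b/b_*$ solves
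$$
\int_0^12y\,G(ry)\,dy=1. \tag{2}
$$
In particular $G(r)\le1$, so $r\ge1$.

**Part 1.** Fix $0<\eta<1$. Concavity gives $G(ry)/G(r\eta)\ge G(y)/G(\eta)$ for $y<\eta$. Hence
$$
1\ge G(r\eta)\int_0^\eta 2y\,\frac{G(y)}{G(\eta)}\,dy.
$$
The integral tends to infinity by Fatou's lemma, since $1/\beta\ge2$. Thus $L\,\mathbb P(a_1>\eta)=G(r\eta)\to0$. The sum $\sum_i\min(1,a_i^2)$ has mean one and variance at most $\eta^2+G(r\eta)$. Both claims follow.

**Parts 2 and 3.** For $\beta>1/2$, dominated convergence in (2) shows that $r$ has a finite positive limit. The convergence of $G$ gives Poisson convergence of the extremes, so $(W/b_*)^\downarrow$ converges to $w$ in finite-dimensional distributions. For $j\in\{1,2\}$ with $j>1/\beta$,
$$
L\,\mathbb E\big[(W_1/b_*)^j;\,W_1\le\eta b_*\big]\le\int_0^\eta jy^{j-1-\alpha_L}\,dy.
$$
This tends to zero with $\eta$, uniformly for large $L$. The convergence therefore holds in $\ell_j$. ∎

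### A.2 Proof of Lemma 2.4: The Density at Zero

Almost surely $w_k\sim k^{-\beta}$. Fix such a sequence; constants in this proof may depend on it. Put $s_n^2=\sum_{k>n}w_k^2$, so that $s_n^2\asymp nw_n^2$.

**Densities of the tails.** Given $t$, let $J\ge n$ be least with $|t|w_{J+1}\le s_n$. Since $|\cos u|\le e^{-u^2/2}$ for $|u|\le1$,
$$
\prod_{k>n}|\cos(tw_k/s_n)|\le\exp\big(-t^2s_J^2/(2s_n^2)\big).
$$
If $J=n$, the bound is $e^{-t^2/2}$. If $J>n$, then $t^2s_J^2/s_n^2\ge s_J^2/w_J^2\ge cJ$, while $|t|w_{J+1}\le s_0$ gives $J\ge c|t|^{1/\beta}$. The products thus have an integrable bound independent of $n$.

They converge pointwise to $e^{-t^2/2}$, because $w_{n+1}/s_n\to0$. By Fourier inversion, $\sum_{k>n}x_kw_k$ has a continuous density $f_n$, and $s_nf_n(s_ny)\to\phi(y)$ uniformly in $y$. Choose $n_0$ such that, for all $n\ge n_0$, we have $w_n\le s_n$ and $f_n>0$ on $[-s_n,s_n]$.

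**Reaching the positive region.** Write $y_n=\sum_{k\le n}x_kw_k$. Suppose some choice of signs gives
$$
|y_{n_0}|<\sum_{k>n_0}w_k. \tag{3}
$$
Choose each later sign opposite to the current partial sum. As long as $|y_{n-1}|>w_n$, this reduces the absolute value by $w_n$. By (3), that cannot continue forever. Some $n>n_0$ therefore has $|y_n|\le w_n$, and then $f_w(0)\ge2^{-n}f_n(-y_n)>0$.

For $\beta\le1$, the right side of (3) is infinite, and we are done.

Let $\beta>1$. For any fixed sign sequence, $\mathbb P(\sum_kx_kw_k=0)=0$, because $d_1$ has a density and is independent of the other gaps. Hence, almost surely, none of the countably many eventually constant sign sequences gives zero. If $\delta(w)=0$, a sign sequence with sum zero therefore satisfies the strict inequality (3). If $\delta(w)>0$, then $f_w$ vanishes near zero. ∎

## Appendix B. Proofs for Section 3: The Sensitivity Deficit

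### B.1 Counting Partitions after a Gaussian Perturbation

**Lemma B.1.** Fix $D>0$ and put $s=L^{-D}$. For deterministic vectors $a\in\mathbb R^L$, let
$$
a'=a+sL^{-1/2}Z,\quad Z\sim N(0,I_L),\qquad
F_L=2^{-L}\sum_{x\in\{\pm1\}^L}s^{-1}\phi(\langle x,a\rangle/s).
$$
If the sequences $F_L$ and $t_L>0$ are bounded, then $\mathbb P(\delta(a')>t_L2^{-L})-e^{-t_LF_L}\to0$.

*Proof.* Passing to subsequences, assume $t_LF_L\to\lambda$. Put $r=t_L2^{-L}$ and $\Omega=\{x:x_1=1\}$. Call $x\in\Omega$ a *hit* if $|\langle x,a'\rangle|\le r$. Let $N$ count the hits, and let $I_k$ count ordered, linearly independent $k$-tuples of hits.

For a tuple $(x^1,\dots,x^k)$, the vector $(\langle x^j,a'\rangle/s)_j$ is Gaussian. Its mean is $y=(\langle x^j,a\rangle/s)_j$ and its covariance is $\Sigma=(\langle x^i,x^j\rangle/L)_{ij}$.

Call the tuple *regular* if $|\Sigma_{ij}|\le L^{-1/3}$ for $i\ne j$, and all $2^k$ sign patterns occur among the vectors $(x^1_i,\dots,x^k_i)$, $i\le L$. Regular tuples are linearly independent. For fixed $k$, Hoeffding's inequality shows that the proportion of irregular tuples is $O(e^{-cL^{1/3}})$.

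**Independent tuples.** The Gram determinant of an independent tuple is a positive integer, so $\det\Sigma\ge L^{-k}$. The probability that all its members are hits is thus at most $(2r\sqrt L/s)^k\le2^{-kL}L^{O(1)}$. Consequently the expected number of independent irregular tuples of hits tends to zero.

For a regular tuple, that probability is, uniformly,
$$
(2r/s)^k\Big[(1+o(1))\prod_j\phi(y_j)+O\big(e^{-L^{1/5}/4}\big)\Big].
$$
For $\|y\|_2\le L^{1/10}$, this follows from $\Sigma=I+O(L^{-1/3})$ and the exponential smallness of $r/s$. For larger $y$, both Gaussian densities are covered by the error term. Since $2r|\Omega|=t_L$ and $s^{-k}$ is polynomial in $L$, summing gives $\mathbb EI_k\to\lambda^k$.

**Dependent tuples.** The span of a regular tuple contains no further element of $\Omega$. Indeed, if $\sum_jc_jx^j$ is a sign vector, then $(\sum_jc_j\epsilon_j)^2=1$ for all $\epsilon\in\{\pm1\}^k$. This forces $c_ic_j=0$ for $i\neq j$.

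A dependent family of distinct hits therefore contains an independent irregular tuple. Thus $I_k$ equals the falling factorial $(N)_k$ with probability tending to one.

A $j$-dimensional subspace contains at most $2^j$ sign vectors, so $I_k\ge(N-2^k)_+^k$. Hence every moment of $N$ is bounded, and Cauchy–Schwarz gives $\mathbb E[(N)_k-I_k]\to0$. All factorial moments of $N$ converge to those of a Poisson variable with mean $\lambda$, so $\mathbb P(N=0)\to e^{-\lambda}$. ∎

### B.2 Proof of Theorem 3.1: Limit Law of the Deficit

Take $a$ from Lemma 2.3. By homogeneity, $\delta(p)/\|p\|_2=\delta(a)/\|a\|_2$.

**The perturbation is negligible.** We have $b\le\sqrt L\,e^{\sigma^2}$. The density of $a_1$ is unimodal with maximum $be^{\sigma^2/2}/(\sigma\sqrt{2\pi})$. Fix $D$ so that both quantities are at most $L^{D-1}$ for large $L$, and define $s,a',F_L$ as in Lemma B.1.

Translating a unimodal density by $u$ changes it in total variation by at most $|u|$ times its maximum. The laws of $a$ and $a'$ are therefore within $L^{-1/2}$ in total variation. Also $\|a'\|_2/\|a\|_2\to1$ in probability, by Lemma 2.3.

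**The smoothed density converges.** Fourier inversion gives
$$
F_L=\frac1{2\pi}\int_{\mathbb R}e^{-s^2t^2/2}\prod_i\cos(ta_i)\,dt. \tag{4}
$$
Put $m(t)=L\,\mathbb E\min(1,t^2a_1^2)$. For a standard lognormal variable $Y$, the ratio
$$
\mathbb E\sin^2(uY)\big/\mathbb E\min(1,u^2Y^2)
$$
is positive and continuous on $(0,\infty)$, with limits $1$ and $1/2$ at the endpoints. It is therefore bounded below. For $\sigma\ge1$, $a_1$ is distributed as $Y$ times an independent positive variable. Conditioning on that variable gives $L\,\mathbb E\sin^2(ta_1)\ge c\,m(t)$. By Cauchy–Schwarz and independence,
$$
\mathbb E\prod_i|\cos(ta_i)|\le e^{-c\,m(t)/2}.
$$

The function $u\mapsto m(e^u)$ is log-concave, being a multiple of the convolution of $\min(1,e^{2u})$ with a Gaussian density. Moreover $m(1)=1$, and $m(t)\ge L/2$ for $t\ge L^D$. Hence $m(t)\ge t^{1/(2D)}$ on $[1,L^D]$. The expected absolute contribution of $|t|>M\ge1$ to (4) is thus at most
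$$
\int_M^\infty e^{-ct^{1/(2D)}}\,dt+L^De^{-cL}.
$$

On $[-M,M]$ we apply Lemma 2.3. For $\beta\le1/2$, the product in (4) converges uniformly to $e^{-t^2/2}$ in probability. For $\beta>1/2$, we use that $\prod_i\cos(ta_i)=\mathbb E_xe^{\mathrm it\langle x,a\rangle}$ is $|t|$-Lipschitz in $a\in\ell_2$. Letting $M\to\infty$ shows that $F_L$ is tight and $\|a\|_2F_L\Rightarrow\rho_\beta$.

**Conclusion.** Lemma B.1 holds for arbitrary sequences, so its convergence is uniform when $t_L$ and $F_L$ are bounded by a given constant. Apply it conditionally on $a$ with $t_L=t\|a\|_2$. This gives
$$
\mathbb P\big(\delta(a')>t2^{-L}\|a\|_2\big)\to\mathbb Ee^{-t\rho_\beta}.
$$
The limit is continuous in $t$, so we may replace $\|a\|_2$ by $\|a'\|_2$. The total variation bound then replaces $a'$ by $a$. ∎

### B.3 Proof of Corollary 3.3: Saturation Regimes

Since $\|p\|_2\le1$ and $4^L\varepsilon_L\to\infty$, Theorem 3.1 gives
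$$
\liminf_L\mathbb P(p\text{ is saturated})\ge\sup_t\big(1-\mathbb Ee^{-t\rho_\beta}\big)=q(\beta).
$$
Together with Lemma 2.4, this settles $\beta\le1$.

For $\beta>1$, Lemma 2.4 gives $q(\beta)=\mathbb P(\theta(P_\beta)=1)$. Couple the rows so that $p^\downarrow\to P_\beta$ almost surely in $\ell_1$. Since $\theta$ is continuous and $\varepsilon_L\to0$, the probability that $p$ is saturated while $\theta(P_\beta)<1$ tends to zero. With the lower bound above, the symmetric difference of $\{p\text{ is saturated}\}$ and $\{\theta(P_\beta)=1\}$ has probability tending to zero. This proves the stated limit and part 3.

Put $R_k=\sum_{j>k}w_j$. By (1), $\mathbb P(w_1>R_1)>0$, so $q(\beta)<1$.

If $w_k\le R_k$ for all $k$, then greedy signs give $|y_k|\le R_k$ by induction, and so $\delta(w)=0$ (Kakeya, 1914). Almost surely $R_k/w_k\to\infty$. For some $n$, the event that $w_k\le R_k$ for all $k>n$ thus has positive probability. It is independent of the event $d_1,\dots,d_n\le\log2$. On their intersection, backward induction gives $R_k\ge2w_{k+1}\ge w_k$ for $k\le n$. Hence $q(\beta)>0$.

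Finally, each ratio $R_k/w_k=\sum_{j>k}(\Gamma_k/\Gamma_j)^\beta$ increases to infinity as $\beta\downarrow1$, and all but finitely many already exceed one at $\beta=2$. Almost surely they all exceed one when $\beta$ is close enough to $1$. Thus $q(\beta)\to1$. ∎

## Appendix C. Proofs for Section 4: Saturation at Low Temperature

Throughout this appendix, rescale $w$ so that $w_2=1$, and put $\kappa=\log2$. Constants do not depend on $\beta\ge2$. Define
$$
A_k=\Big\{\sum_{j\ge k}x_jw_j:x_j=\pm1\Big\},\qquad T_k=\sum_{j\ge k}\frac{w_j}{w_k},\qquad R=K+T_K.
$$
The variable $R$ depends only on $(d_j)_{j\ge K}$, and $T_k\le R$ for $k\le K$. Given $\Gamma_K$, Campbell's formulas show that $T_K$ has mean $1+\Gamma_K/(\beta-1)$ and variance $\Gamma_K/(2\beta-1)$. Hence $\mathbb ER^2\le C\beta^2$.

Covering $A_j$ by translates of $A_k$ gives
$$
|A_j|\le2^{k-j+1}w_kR\qquad(2\le j\le k\le K). \tag{5}
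$$
The event $\theta(P_\beta)=1$ is the event $w_1\in A_2$. By (1), $w_1$ is independent of $(w_j)_{j\ge2}$ and has density $\beta^{-1}y^{-1-1/\beta}$ on $(1,\infty)$. Therefore
$$
q(\beta)=\beta^{-1}\,\mathbb E\int_{A_2\cap(1,\infty)}y^{-1-1/\beta}\,dy. \tag{6}
$$

### C.1 Proof of Lemma 4.1: Reduction to a Minimum

**Upper bound.** By (5), $|A_2|\le HR$. Since $H$ and $R$ are independent, (6) gives $q(\beta)\le C\,\mathbb EH$.

**Lower bound.** For $j\ge3$, let $n_j=\lfloor-\log w_j\rfloor$, and let $\mathcal F$ be generated by $\Gamma_2$ and these integers. Given $\Gamma_2$, the weights $(w_j)_{j\ge3}$ form a Poisson process on $(0,1)$ with intensity proportional to $y^{-1-1/\beta}$.

Randomly permute the weights within each interval $(e^{-n-1},e^{-n}]$, and call the result $(v_j)_{j\ge3}$. Given $\mathcal F$, these variables are independent, and $v_j$ has density at most $Ce^{n_j}$.

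Let $f$ be the density of $\sum_{j\ge3}x_jv_j$ given the weights. It is continuous by Appendix A.2 and is supported on $A_3$. For independent sign sequences $x,x'$,
$$
\|f\|_2^2=\lim_{\eta\downarrow0}\frac1{2\eta}\,\mathbb P_{x,x'}\Big(\Big|\sum_{j\ge3}(x_j-x_j')v_j\Big|\le\eta\Big).
$$
The first disagreement occurs at $k$ with probability $2^{2-k}$. Integrating over $v_k$ and applying Fatou's lemma yields
$$
\mathbb E\big[\|f\|_2^2\mid\mathcal F\big]\le C\Delta,\qquad \Delta:=\sum_{k\ge3}2^{-k}e^{n_k}.
$$
Cauchy–Schwarz gives $|A_3|\ge\|f\|_2^{-2}$. Jensen's inequality then gives $\mathbb E[|A_3|\mid\mathcal F]\ge c/\Delta$.

Since $A_3$ is symmetric and $1+A_3\subseteq A_2$, we have $|A_2\cap(1,\infty)|\ge|A_3|/2$. Also $\max A_2\le U:=1+\sum_{k\ge3}e^{-n_k}$, which is $\mathcal F$-measurable. Thus (6) gives
$$
q(\beta)\ge c\beta^{-1}\,\mathbb E[U^{-2}\Delta^{-1}].
$$
Now $U\le eR$ and $\Delta\le(K+R')/H$, where $R'=\sum_{k>K}2^{K-k}w_K/w_k$. For $j\ge K$, we have $\mathbb Ee^{d_j}=j/(j-\beta)\le3/2$, so $\mathbb ER'\le3$. The pair $(R,R')$ is independent of $H$. With probability at least $1/2$, both of its entries are at most $C\beta$. This proves the lower bound. ∎

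### C.2 A Random Walk Penalized by Its Area

Let $S_0=0$, and let $S$ have independent steps distributed as $1-E$, where $E$ is a standard exponential variable. For $h>0$ and $x\ge0$, put
$$
u_n(x)=\mathbb E\Big[e^{-h\sum_{i=0}^{n-1}(x+S_i)};\ x+S_i\ge0\text{ for all }i\le n\Big].
$$

**Lemma C.1.** Let $\lambda=\zeta2^{-1/3}h^{2/3}$. For sufficiently small $h$ and all $n\le1/h$,
$$
\sup_{x\ge0}u_n(x)\le Ch^{-1}e^{-n\lambda},\qquad u_n(0)\ge ch^{1/3}e^{-n\lambda}.
$$

*Proof.* Put $V(x)=hx-\lambda$, and define the positive operator
$$
\mathcal Uf(x)=e^{-V(x)}\int_0^{x+1}e^{-(x+1-y)}f(y)\,dy.
$$
Then $u_n=e^{-n\lambda}\,\mathcal U^n1$ and $\mathcal U1\le e^{-V}$.

**An approximate eigenfunction.** Set $\epsilon=(2h)^{1/3}$ and $x_*=h^{-1/2}$. Define
$$
\alpha(x)=\operatorname{Ai}(\epsilon x-\zeta),\qquad g=e^{V^2/(3h)}\alpha,\qquad f=(g+g')\,\mathbf 1_{[0,x_*]}.
$$
We have $\alpha(0)=0$, $\alpha>0$ on $(0,\infty)$, and $\alpha''=2V\alpha$.

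On $[0,x_*]$ we have $V^2\le h$. The asymptotic $\operatorname{Ai}'(z)/\operatorname{Ai}(z)\sim-\sqrt z$ gives $\alpha'\ge-Ch^{1/4}\alpha$ there. Hence, on this interval,
$$
f=e^{V^2/(3h)}\big((1+\tfrac23V)\alpha+\alpha'\big)\asymp\alpha+|\alpha'|.
$$
In particular $0\le f\le C$. Moreover, $f$ changes by a bounded factor on unit subintervals, because $(\alpha,\alpha')$ solves a linear system with bounded coefficients.

Direct differentiation gives
$$
g''=2Vg+\tfrac43Vg'+\big(\tfrac23h-\tfrac49V^2\big)g.
$$
It follows that $g'''=2Vg'+O(hf)$ and $g''''=O(hf)$ on $[0,x_*]$. For $x\le x_*-1$, Taylor's theorem now gives
$$
g(x+1)=g+g'+Vg+\tfrac23Vg'+\tfrac13Vg'+O(hf)=\big(e^{V(x)}+O(h)\big)f(x).
$$
Because $g(0)=0$, we have $\int_0^ye^{-(y-v)}f(v)\,dv=g(y)$ for $y\le x_*$. Therefore
$$
|\mathcal Uf-f|\le C_1hf\qquad\text{on }[0,x_*-1]. \tag{7}
$$

**Correcting the truncation.** Put $C_2=C_1+1$. For small $h$,
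$$
e^{-V}-1+C_2h\le f\qquad\text{on }[0,\infty). \tag{8}
$$
Where $\epsilon x\le2\zeta$, the left side is $O(\epsilon^2)$, while $f\ge c\epsilon$ because $\operatorname{Ai}$ and $\operatorname{Ai}'$ have no common zero. Elsewhere $V>\lambda$, and the left side is negative.

On $[0,x_*-1]$, inequalities (7) and (8) give
$$
\mathcal U(f+h)\le(1+C_2h)(f+h),\qquad \mathcal U(f-h)\ge(1-C_2h)(f-h). \tag{9}
$$
For $x>x_*-1$, the decay of $\operatorname{Ai}$ gives $0\le f\le h^2$ and $0\le\mathcal Uf\le g(x_*)\le h^2$. Also $\mathcal U1\le e^{-\sqrt h/2}$ there. So (9) holds on all of $[0,\infty)$.

Iterate (9), using positivity of $\mathcal U$ and $nh\le1$. The bounds $c(f-h)\le1\le(f+h)/h$ and $f(0)-h\ge c\epsilon$ finish the proof. ∎

### C.3 Proof of Theorem 4.2: Probability of Maximal Sensitivity

Put $X_k=\sum_{j=2}^k(\kappa-d_j)$, with $X_1=0$. Then $2^{k+1}w_{k+1}=4e^{X_k}$, so $H=4\exp(\min_{1\le k<K}X_k)$.

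**Change of measure.** Define
$$
M_j=\min\{1,(1/\kappa-j/\beta)_+\},\qquad \mu_k=M_k-M_{k+1},
$$
and let $k_1=\lfloor\beta(1/\kappa-1)\rfloor$ and $k_2=\lfloor\beta/\kappa\rfloor$. For large $\beta$, $\mu$ is a probability vector supported on $[k_1,k_2]$. It equals $1/\beta$ in the interior and is at most $1/\beta$ at the endpoints. Summation by parts gives
$$
\Lambda:=\sum_k\mu_kX_k=\sum_{j\ge2}M_j(\kappa-d_j).
$$
By (1),
$$
Z:=\mathbb Ee^\Lambda=\prod_{j=2}^{k_2}2^{M_j}\frac{j/\beta}{j/\beta+M_j}.
$$
Comparing sums with integrals,
$$
\begin{aligned}
\log Z&=\beta\Big[1-\frac\kappa2+\int_0^{1/\kappa}\log x\,dx-\int_1^{1/\kappa}\log x\,dx-\log\frac1\kappa\Big]+O(\log\beta)\\
&=\beta\log\frac{\kappa}{\sqrt2}+O(\log\beta).
\end{aligned}\tag{10}
$$

Under the tilted law $Z^{-1}e^\Lambda\,d\mathbb P$, the gaps $d_j$, $j\ge2$, are independent exponentials with rates $j/\beta+M_j$. Their means are at least $\kappa$ for $j\le k_1$, equal to $\kappa$ for $k_1<j\le k_2$, and at most $\kappa$ for $j>k_2$.

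With $N=k_2-k_1=\beta+O(1)$, the process $S_i=(X_{k_1+i}-X_{k_1})/\kappa$, $0\le i\le N$, is therefore the walk of Appendix C.2. Write $\underline S$ for its minimum and $\widetilde{\mathbb E}$ for tilted expectation. Then
$$
\mathbb E\exp\Big(\min_{k_1\le k\le k_2}X_k\Big)=ZJ,\qquad
J:=\widetilde{\mathbb E}\exp\Big(-\kappa\sum_{i=0}^N\mu_{k_1+i}(S_i-\underline S)\Big). \tag{11}
$$

**The outer ranges.** Clearly $\mathbb EH\le4ZJ$. For a lower bound, restrict to the events
$$
\{X_k\ge X_{k_1}\text{ for }k\le k_1\},\qquad\{X_k\ge X_{k_2}\text{ for }k_2\le k<K\}.
$$
Under the tilted law, these two events and $S$ are independent. By stochastic domination, each event is at least as likely as a centered walk, with steps $E-1$ or $1-E$ respectively, staying nonnegative for $K$ steps.

That probability is at least $c/K$. Indeed, the total is nonnegative with probability bounded below, and in that case some cyclic shift of the steps has all partial sums nonnegative. With Lemma 4.1, we obtain
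$$
q(\beta)=\beta^{O(1)}ZJ. \tag{12}
$$

**The middle range.** Take $h=\kappa/\beta$. Restricting to $\underline S=0$ gives $J\ge u_{N+1}(0)$.

For the upper bound, let $x=\lceil-\underline S\rceil$. Then $x+S_i\ge0$ for $i\le N$, and
$$
\kappa\sum_{i=0}^N\mu_{k_1+i}(S_i-\underline S)\ge h\sum_{i=0}^{N-1}(x+S_i)-hx-hN.
$$
The event $x>2N$ has probability at most $e^{-cN}$, since it requires a sum of $N$ standard exponentials to exceed $2N$. Hence
$$
J\le C\sum_{x=0}^{2N}u_N(x)+e^{-cN}.
$$
Lemma C.1 applies to both bounds and gives $\log J=-\zeta(\kappa^2\beta/2)^{1/3}+O(\log\beta)$. Combining this with (10) and (12) proves the theorem. ∎

### C.4 Proof of Theorem 4.3: Limiting Shape

Fix a continuous function $F:\ell_1\to[0,1]$, and put
$$
\Psi(y,w)=\frac{\mathbf 1\{y>1\}}{y}\,F\Big(\frac{(y,w_2,w_3,\dots)}{y+T_2}\Big).
$$
Let $\Psi_\beta=\Psi\,y^{-1/\beta}$ for $y>1$, and $\Psi_\beta=0$ otherwise.

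Take $n=\lfloor\beta^{1/4}\rfloor$ and $m=2n$. Let $\mathbb P^*$ make $d_2,\dots,d_{m-1}$ standard exponentials and leave the other gaps unchanged. Then
$$
\frac{d\mathbb P}{d\mathbb P^*}=\frac{c_\beta G}{w_m},\qquad c_\beta=\prod_{j=2}^{m-1}\frac j\beta,\qquad G=\exp\Big(-\sum_{j=2}^{m-1}\frac{jd_j}\beta\Big).
$$
As in (6),
$$
\mathbb E[F(P_\beta);\,\theta(P_\beta)=1]=\frac{c_\beta}\beta I(F),\qquad
I(F):=\mathbb E^*\Big[\frac G{w_m}\int_{A_2}\Psi_\beta(y,w)\,dy\Big].
$$
We must find the limit of $I(F)/I(1)$.

**Negligible events.** By (5),
$$
\frac{|A_2|}{w_m}\le\frac{2^{n-2}|A_n|}{w_m}\le\frac{2^{m-2}|A_m|}{w_m}\le B:=2^mR\exp\Big(\min_{k_1\le k\le k_2}X_k-X_{m-1}\Big).
$$
The variable $B$ depends only on $(d_j)_{j\ge m}$. Since $m^2/\beta\to0$, we have $\mathbb Ee^{X_{m-1}}\sim2^{m-2}c_\beta$. Independence, (11) and (12) now give
$$
\mathbb E^*[BR]\le C\beta^2ZJ/c_\beta\le\beta^CI(1). \tag{13}
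$$
The expectation of $B$ on the event $R>e^{n/10}$ is therefore $o(I(1))$.

The same holds on the event that $w_m/w_k>e^{-0.9(m-k)}$ for some $2\le k\le n$. That event is independent of $B$ and, by a Chernoff bound, has $\mathbb P^*$-probability $O(e^{-cn})$. We may discard both events.

**Overlaps are negligible.** The set $A_2$ is the union of the $2^{n-2}$ translates $s_x+A_n$, where $s_x=\sum_{j=2}^{n-1}x_jw_j$. Replacing the integral over this union by the sum of the integrals changes it by at most the total measure of the pairwise intersections.

Expand each translate into translates of $A_m$. For $2\le k<n$, there are $2^{m-2}2^{m-k-1}$ ordered pairs of extended sign vectors whose first disagreement is at $k$. Each pair contributes at most $|A_m|$, and it contributes only if
$$
\Big|w_k+\sum_{k<j<m}\eta_jw_j\Big|\le w_mR,
$$
where the $\eta_j\in\{0,\pm1\}$ are determined by the pair.

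Given $(d_j)_{j>k}$, the ratio $w_k/w_{k+1}$ has $\mathbb P^*$-density $y^{-2}\le1$ on $(1,\infty)$. The displayed event thus has conditional probability at most $2Rw_m/w_{k+1}$. Retain only the restrictions on $R$ and $w_m/w_{k+1}$, which are measurable under this conditioning. The expected overlap divided by $w_m$ is then at most
$$
\mathbb E^*B\sum_{k<n}2e^{n/10}\big(2e^{-0.9}\big)^{m-k-1}\le Ce^{-n/10}\,\mathbb E^*B=o(I(1)).
$$

**Separating large and small weights.** Write $G=G'G''$, where $G'$ contains the factors with $j<n$. Put $\Xi=2^{n-2}G''|A_n|/w_m\le B$, which depends only on $(d_j)_{j\ge n}$. We have shown that
$$
I(F)=\mathbb E^*\big[\Xi\,G'\,\Psi_\beta(Y,w)\big]+o(I(1)),
$$
where $Y$ is $s_x$, with uniform signs, plus a uniform point of $A_n$.

Extend $w_2,\dots,w_n$ to an infinite sequence $w^*$ using fresh standard exponential gaps. Extend the signs too, and put $Y^*=\sum_{j\ge2}x_jw_j^*$. The law of $(Y^*,w^*)$ does not depend on $\beta$.

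The variable $Y^*$ has no atoms. Indeed, $Y^*=x_2+e^{-d_2}Y'$ for an independent copy $Y'$. This shows first that $Y^*\ne0$ almost surely, and then that every value has probability zero.

On $R\le e^{n/10}$, the distance between $(Y,(w_j)_{j\ge2})$ and $(Y^*,w^*)$ in $\mathbb R\times\ell_1$ is at most
$$
2w_n^*e^{n/10}+2\sum_{j\ge n}w_j^*.
$$
This bound does not involve $(d_j)_{j\ge n}$ and tends to zero in probability. Also $G'\to1$ in probability, and $\Psi$ is bounded and continuous away from $y=1$. Conditioning on $(d_j)_{j\ge n}$ therefore gives
$$
I(F)=\big(\nu(F)+o(1)\big)\,\mathbb E^*\Xi+o(I(1)),\qquad \nu(F):=\mathbb E\,\Psi(Y^*,w^*).
$$
Since $\nu(1)>0$, it follows that $I(F)/I(1)\to\nu(F)/\nu(1)$.

**Identifying the limit.** We use the following fact (Arratia et al., 1999). Take a Poisson process with intensity $\vartheta\,dv/v$ on $(0,1)$, conditioned to have sum at most one. Its normalized ranked points have law $\mathrm{PD}(0,\vartheta)$ and are independent of the sum, whose density is proportional to $s^{\vartheta-1}$. This follows from the corresponding property of the gamma process, because on this event the two laws differ by a density depending only on the sum.

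Let $v_1>v_2>\cdots$ be a Poisson process with intensity $dv/v$ on $(0,1)$, with independent uniform signs. Let $\Sigma_\pm$ be the sums of the two sign classes, and put $\Sigma=\Sigma_++\Sigma_-$. We compute in two ways the limit, as $\eta\downarrow0$, of
$$
\frac1{2\eta}\,\mathbb E\big[F(v/\Sigma);\ \Sigma\le1,\ |\Sigma_+-\Sigma_-|\le\eta\Sigma\big]. \tag{14}
$$

First, the sign classes are independent processes with $\vartheta=1/2$. Given $\Sigma\le1$, their normalized points are independent $\mathrm{PD}(0,\frac12)$ vectors, independent also of $\Sigma_+/\Sigma\sim\mathrm{Beta}(\frac12,\frac12)$. Hence (14) tends to $c\,\mathbb EF((\frac12\Pi,\frac12\Pi')^\downarrow)$, where $c>0$ does not depend on $F$.

Second, $v_1$ is uniform on $(0,1)$ and independent of the ratios. The sequence $v/v_2$ is distributed as $(y,w^*)$, where $y$ is independent of $w^*$ with density $y^{-2}$ on $(1,\infty)$. Put $T=\sum_{j\ge2}w_j^*$. Given the ratios, $\Sigma\le1$ has probability $y/(y+T)$. By symmetry of the signs, (14) equals
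$$
\frac1{2\eta}\,\mathbb E\int_1^\infty\Psi(y,w^*)\,\mathbf 1\{|y-Y^*|\le\eta(y+T)\}\,\frac{dy}{y+T}.
$$
The indicator describes an interval shrinking to $Y^*$, whose measure under $dy/(y+T)$ is $\log\frac{1+\eta}{1-\eta}$. By bounded convergence, the limit is $\nu(F)$.

Comparing the two limits gives $\nu(F)/\nu(1)=\mathbb EF((\frac12\Pi,\frac12\Pi')^\downarrow)$. ∎

## Appendix D. Extended Related Work

**Random number partitioning.** The closest predecessor of Theorem 3.1 is Borgs et al. (2009), which extends Borgs et al. (2001). It gives the constant rate $(2\pi)^{-1/2}$ for weights drawn from a fixed density in $L^{1+\epsilon}$ with finite second moment. Factorial moments and the separation of sign tuples by rank and column patterns come from these papers. The perturbation in Lemma B.1 lets us carry out the count conditionally on the weights, which is what allows a random or vanishing rate.

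**Concentration of attention.** The thresholds $\beta=1/2$ and $\beta=1$ in Lemma 2.3 are classical for sums of random exponentials (Bovier et al., 2002; Ben Arous et al., 2005). Giorlandino and Goldt (2025) apply the random energy model to transformer initialization, and Bruno et al. (2026) derive scaling limits for ordered attention weights. Pitman (2018) surveys the law of the mass of a *random* subset of a Poisson–Dirichlet partition. We are not aware of earlier asymptotics for the probability that *some* subset of $\mathrm{PD}(\alpha,0)$ has mass exactly one half, or for the conditioned partition.

**Divisors and permutations.** Lemma 4.1 adapts the covering and second-moment arguments of Maier and Tenenbaum (1984), Ford (2008), and Eberhard et al. (2016). Brito et al. (2018) exhibit the threshold $1/\log2$ for the logarithmic intensity in Ewens sumsets. In our setting the intensity near the $j$-th weight is $j/\beta$, so a single row crosses that threshold. This is the reason for the varying tilt $M_j$.

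**Airy asymptotics.** Airy functions are known to govern positive random walks with an area penalty (Ioffe et al., 2015). The use of corrected Airy functions as subsolutions and supersolutions follows Elvey Price et al. (2021). Exponential steps make the boundary condition in Lemma C.1 exact, which gives a short proof with polynomial precision.
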